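# A Short Proof of a (3 + ε)-Approximation for Metric Exact k-Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric exact uncapacitated k-facility location problem, precisely k facilities must be opened so that the sum of the service costs and the nonnegative opening costs is minimal. The thesis [T] gives a 3.25-approximation in expectation, building on the LP rounding of Charikar and Li [CL12] and its analysis. We prove a stronger guarantee with a different, elementary algorithm. It is deterministic, has ratio 3 + ε, and runs in time polynomial in the input size and 1/ε. The proof consists of three short lemmas and an induction, and uses no outside result. We also give a short proof that single-swap local search has locality gap at most 5, which implies the bound of 7 in [T].

## Zusammenfassung

Für das metrische exact uncapacitated k-facility location Problem mit nichtnegativen Öffnungskosten geben wir eine deterministische (3 + ε)-Approximation mit einem kurzen, elementaren Beweis an. Außerdem zeigen wir, dass jedes lokale Optimum der single-swap Suche höchstens das Fünffache des Optimums kostet.

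## 1 Introduction

Many clustering tasks ask for a few centres that represent a large set of points. In the k-Median problem, at most k facilities are chosen, and every client pays the distance to the nearest one. The uncapacitated k-facility location problem (k-UFL) also charges an opening cost for each chosen facility. Its exact version (Exact-k-UFL) insists on k distinct facilities, even if fewer would be cheaper.

The exact version arises from the reconciliation k-Median, in which the distances between the centres are charged as well [SKR+23]. A k-UFL algorithm does not solve it directly, since filling a small solution up to size k adds opening costs.

### 1.1 Related Work

Charikar and Li [CL12] obtained the factor 3.25 for k-UFL. The thesis [T, Theorem 6] carries it over to Exact-k-UFL. Its algorithm solves an LP, splits facilities, filters clients, forms and matches bundles, and applies dependent rounding to a bipartite graph. The constant is then imported from the analysis in [CL12] through negative correlation.

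For local search on k-UFL, Devanur et al. [DGK+05] proved the factor 5, and Gupta and Tangwongsan [GT08] simplified their proof. With multi-swaps, the factor 2 + √3 + ε is known [Zha07, SS15]. Neither bound reaches 3.25.

For the k-Median, much longer arguments give 2 + ε [CGL+25, BGH+26] and 1.95 [BCF+26], and the preprint [Ope26] states 1 + 2/e + ε. Our aim is a short proof for Exact-k-UFL rather than the smallest constant.

Our algorithm combines several known ideas.

- Putting a common price on all facilities is the Lagrangian method of Jain and Vazirani [JV01].
- Our radii are a rescaled form of those of Mettu and Plaxton [MP03]. The closest earlier work is by Archer, Rajagopalan and Shmoys [ARS03], who adapted these radii to the Lagrangian method. They also bounded the integrality gap of the k-Median by 3, without obtaining a polynomial-time algorithm.
- Raising the price in small steps appears in the work of Ahmadian et al. [ANSW20].
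- Auxiliary objectives with truncated distances are used, in other forms, in [CGH+22] and [You25].
- The averaging argument for closing a facility is the usual supermodularity argument, as in reverse greedy [CKY06].

### 1.2 Our Results

Our main result is Theorem 7, a deterministic (3 + ε)-approximation for metric Exact-k-UFL with nonnegative opening costs. It implies the 3.25-approximation guarantee of [T, Theorem 6]. We replace the rounding procedure of [T] and make no claim about that procedure itself.

The algorithm caps the service cost of every client and raises the caps slowly. Before each raise it opens one facility and closes one, so its solution always has size k. The swap makes up for the raise, and the algorithm stops once no service cost exceeds its cap. No LP is needed, although the guarantee also holds against the LP optimum (Section 3.3).

The second approximation result of [T], its Theorem 14, bounds the locality gap of single-swap local search by 7. Theorem 9 gives the bound 5 for the same algorithm by condensing the method of [GT08].

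## 2 Definitions

Let $(F\cup C,d)$ be a finite metric space with facilities $F$ and $n=|C|\ge1$ clients. We write $d(j,X)=\min_{i\in X}d(j,i)$, with $d(j,\emptyset)=\infty$, and $a^+=\max\{a,0\}$. Adding and removing an element are written $X+i$ and $X-i$. For statements on running time, all input numbers are rational.

**Definition 1 (Exact-k-UFL).** Given opening costs $f_i\ge0$ and an integer $1\le k\le|F|$, find $S\subseteq F$ with $|S|=k$ that minimizes $\mathrm{cost}(S)=\mathrm{cost}_f(S)+\mathrm{cost}_s(S)$, where
$$\mathrm{cost}_f(S)=\sum_{i\in S}f_i,\qquad \mathrm{cost}_s(S)=\sum_{j\in C}d(j,S).$$

We fix an optimal solution $O$ and assign each client to a nearest facility in $O$. The clients assigned to $o$ form the set $N_O(o)$. Our target value is
$$U=\mathrm{cost}_f(O)+3\,\mathrm{cost}_s(O).$$

**Definition 2 (Capped cost).** For a price $\lambda\in\mathbb R$, possibly negative, the *radius* of a facility $i$ and the *cap* of a client $j$ are
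$$r_i=\min_{\emptyset\ne A\subseteq C}\frac{(f_i+\lambda)^++2\sum_{j\in A}d(i,j)}{|A|},\qquad b_j=\min_{i\in F}\big(r_i+d(i,j)\big).$$
The *capped cost* of a set $X\subseteq F$ is
$$c_\lambda(X)=\mathrm{cost}_f(X)+\sum_{j\in C}\min\{d(j,X),\,b_j\}.$$
We say that $j$ *pays* $\min\{d(j,X),b_j\}$, and that $j$ is *far from* $X$ if $d(j,X)>b_j$.

For a given size, the best set $A$ consists of the clients nearest to $i$. The radii can therefore be computed by sorting. Three properties are immediate from the definition.

- **(a)** If no client is far from $X$, then $c_\lambda(X)=\mathrm{cost}(X)$.
- **(b)** Every radius, and hence every cap, is at least $\lambda^+/n$.
- **(c)** Raising $\lambda$ by $\delta\ge0$ raises every radius and every cap by at most $\delta$. Hence $c_{\lambda+\delta}(X)\le c_\lambda(X)+n\delta$.

## 3 Approximating Exact-k-UFL

### 3.1 The Algorithm

The algorithm takes an additive error $E>0$, which we choose in Theorem 7. Ties are broken arbitrarily, and the caps always refer to the current price.

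> **Algorithm 1:** RisingCaps$(F,C,d,k,f,E)$
>
> **Input:** an Exact-k-UFL instance and a number $E>0$
>
> **Output:** a set $S$ of exactly $k$ facilities
>
> 1. Let $S$ consist of the $k$ cheapest facilities, and set $\lambda=-\max_{i\in S}f_i$.
> 2. **While** some client is far from $S$:
>    - Set $T=S+i$, where $i\in F\setminus S$ minimizes $c_\lambda(S+i)$.
>    - Set $S=T-s$, where $s\in T$ minimizes $c_\lambda(T-s)$.
>    - Raise $\lambda$ by $\dfrac{E}{(k+1)n}$.
> 3. **Return** $S$.

The facility $s$ may be the one just opened.

### 3.2 Analysis

We first show that, as long as a client is far, opening a suitable facility gains at least the price.

**Lemma 3.** If some client is far from $S$, then there is an $i\in F\setminus S$ with $c_\lambda(S+i)\le c_\lambda(S)-\lambda$.

*Proof.* For $x\in F\cup C$ let
$$h(x)=\min\Big\{d(x,S),\ \min_{i'\in F}\big(r_{i'}+d(i',x)\big)\Big\}.$$
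Each client $j$ pays $h(j)$. The triangle inequality gives $h(x)\ge h(x')-d(x,x')$ for all $x,x'$.

Let $j_0$ be far from $S$, and choose $i$ with $b_{j_0}=r_i+d(i,j_0)$. Then $i\notin S$, because $d(i,j_0)\le b_{j_0}<d(j_0,S)$. Moreover $h(i)\ge h(j_0)-d(i,j_0)=r_i$, so $h(j)\ge r_i-d(i,j)$ for every client $j$.

When $i$ is opened, no client pays more, and client $j$ saves at least $h(j)-d(i,j)\ge r_i-2d(i,j)$. Let $A$ attain the minimum that defines $r_i$. The clients in $A$ together save at least
$$\sum_{j\in A}\big(r_i-2d(i,j)\big)=(f_i+\lambda)^+\ge f_i+\lambda,$$
while the opening cost grows by $f_i$. ∎

Next we bound the capped cost of a part of the optimum.

**Lemma 4.** Let $X\subseteq F$ and $\mu\ge\lambda$ satisfy $f_i+\mu\ge0$ for all $i\in F\setminus X$. Then
$$c_\lambda(X\cap O)\le U+\mu\,|O\setminus X|.$$

*Proof.* Let $o\in O\setminus X$. The assumptions give $(f_o+\lambda)^+\le f_o+\mu$. Taking $A=N_O(o)$ in the definition of $r_o$, we see that the clients in $N_O(o)$ pay at most
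$$\sum_{j\in N_O(o)}\big(r_o+d(o,j)\big)\le f_o+\mu+3\sum_{j\in N_O(o)}d(o,j).$$
This also holds if $N_O(o)$ is empty. A facility $o\in O\cap X$ and its clients contribute at most $f_o+\sum_{j\in N_O(o)}d(o,j)$. Summing over all $o\in O$ proves the claim. ∎

Together, the two lemmas show that a swap shrinks any excess of the capped cost over $U$.

**Lemma 5.** Suppose an iteration starts with the set $S$ and the price $\lambda$, and produces the set $S'$. Then for some $m$ with $1\le m\le k+1$,
$$c_\lambda(S')-U\le\Big(1-\frac1m\Big)\big(c_\lambda(S)-U\big).$$

*Proof.* Let $\mu=c_\lambda(S)-c_\lambda(T)$ be the gain of the best opening. Lemma 3 gives $\mu\ge\lambda$. Opening any $i\notin S$ raises the capped cost by at most $f_i$, so also $\mu\ge-f_i$. Hence Lemma 4 applies to $X=T$.

Put $m=|T\setminus O|$. As $|T|=k+1$ and $|O|=k$, we have $1\le m\le k+1$ and $|O\setminus T|=m-1$. Furthermore,
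$$\sum_{s\in T\setminus O}\big(c_\lambda(T-s)-c_\lambda(T)\big)\le c_\lambda(T\cap O)-c_\lambda(T).$$
Indeed, the opening costs on the two sides agree. On the left, a client is affected by at most one removal, that of its nearest facility in $T$. Removing all of $T\setminus O$ costs this client at least as much.

Since $S'$ results from the best removal,
$$
\begin{aligned}
m\,c_\lambda(S')&\le(m-1)\,c_\lambda(T)+c_\lambda(T\cap O)\\
&\le(m-1)\big(c_\lambda(S)-\mu\big)+U+\mu(m-1)\\
&=(m-1)\,c_\lambda(S)+U.
\end{aligned}
$$
Subtracting $mU$ and dividing by $m$ finishes the proof. ∎

These lemmas give the guarantee by induction over the iterations.

**Corollary 6.** Algorithm 1 stops after $O\big(kn^2(1+U/E)\big)$ iterations and returns a set $S$ with $|S|=k$ and $\mathrm{cost}(S)\le U+E$.

*Proof.* We show that $c_\lambda(S)\le U+E$ whenever the loop condition is tested.

Initially $f_i\le-\lambda$ for $i\in S$, and $f_i\ge-\lambda$ for $i\notin S$. Lemma 4 with $X=S$ and $\mu=\lambda$, together with $|S\setminus O|=|O\setminus S|$, gives
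$$c_\lambda(S)\le c_\lambda(S\cap O)-\lambda\,|S\setminus O|\le U.$$

If the bound holds before an iteration, then by Lemma 5 the capped cost after the swap is at most $U+E-E/(k+1)$. By (c), raising the price adds at most $E/(k+1)$. This completes the induction.

At the start of an iteration some client pays its cap, so (b) gives $\lambda/n\le c_\lambda(S)\le U+E$. The initial price is at least $-\mathrm{cost}_f(O)\ge-U$. As the price rises in steps of $E/((k+1)n)$, the bound on the number of iterations follows. At termination, (a) gives $\mathrm{cost}(S)=c_\lambda(S)\le U+E$. ∎

It remains to choose $E$ without knowing the optimum.

**Theorem 7.** For every rational $0<\varepsilon\le1$, a deterministic algorithm computes, in time polynomial in the input size and $1/\varepsilon$, a set $S$ of exactly $k$ facilities with
$$\mathrm{cost}(S)\le(1+\varepsilon)\big(\mathrm{cost}_f(O)+3\,\mathrm{cost}_s(O)\big).$$
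In particular, $\varepsilon=1/12$ gives a 3.25-approximation for Exact-k-UFL, and replacing $\varepsilon$ by $\varepsilon/3$ gives a $(3+\varepsilon)$-approximation.

*Proof.* Let $E$ be the cost of an arbitrary set of $k$ facilities, and return that set if $E=0$. Otherwise run Algorithm 1 repeatedly, halving $E$ after each run, until the output satisfies
$$\mathrm{cost}(S)=0\qquad\text{or}\qquad E\le\frac{\varepsilon}{1+\varepsilon}\,\mathrm{cost}(S).$$
By Corollary 6, this output has $\mathrm{cost}(S)\le(1+\varepsilon)U$.

Every run has $E\ge\varepsilon\,\mathrm{cost}(O)/4$, either because it is the first run or because the previous test failed. As $U\le3\,\mathrm{cost}(O)$, each run has $O(kn^2/\varepsilon)$ iterations.

A nonzero cost is at least the smallest positive distance or opening cost $\delta$. The test therefore succeeds once $E\le\varepsilon\delta/2$, which takes polynomially many halvings. Every price is the initial price plus an integer multiple of the step, so all numbers have polynomial length. ∎

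The reduction of Spoerhase and Khodamoradi, described in [T, Section 3], turns an α-approximation for Exact-k-UFL into a 2α-approximation for the reconciliation k-Median. With Theorem 7 it yields a deterministic (6 + ε)-approximation.

### 3.3 Comparison with the Linear Programme

The proof of Theorem 7 is complete. Since a rounding algorithm is measured against the LP optimum, we add that ours can be too.

**Proposition 8.** Let $(x,y)$ satisfy $\sum_ix_{ij}=1$ for all $j$, $\sum_iy_i=k$, and $0\le x_{ij}\le y_i\le1$. Then the output in Theorem 7 has $\mathrm{cost}(S)\le(1+\varepsilon)U'$, where
$$U'=\sum_if_iy_i+3\sum_{i,j}d(i,j)\,x_{ij}.$$

*Proof.* For nonempty $X$ and $\mu$ as in Lemma 4, we claim
$$c_\lambda(X)+\sum_{s\in X}(1-y_s)\big(c_\lambda(X-s)-c_\lambda(X)\big)\le U'+\mu\sum_{i\notin X}y_i.\tag{1}$$
The opening costs contribute $\sum_{s\in X}f_sy_s$ to the left side. Let $s$ be a facility of $X$ nearest to client $j$, and suppose $j$ pays $p$ under $X$ and $p'\ge p$ under $X-s$. Then $j$ contributes
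$$y_sp+(1-y_s)p'\le x_{sj}p+(1-x_{sj})p'\le\sum_{i\in X}x_{ij}d(i,j)+\sum_{i\notin X}x_{ij}b_j.$$
For $i\notin X$, the definitions of $b_j$ and $r_i$ give
$$\sum_jx_{ij}\big(b_j-3d(i,j)\big)\le y_i\sum_j\big(r_i-2d(i,j)\big)^+\le y_i(f_i+\lambda)^+\le y_i(f_i+\mu).$$
Summing proves (1).

For the initial set, $c_\lambda(S-s)-c_\lambda(S)\ge-f_s\ge\lambda$ and $\sum_{s\in S}(1-y_s)=\sum_{i\notin S}y_i$. So (1) with $\mu=\lambda$ gives $c_\lambda(S)\le U'$.

In an iteration, take $\mu$ as in Lemma 5 and put $m=\sum_{s\in T}(1-y_s)=1+\sum_{i\notin T}y_i\in[1,k+1]$. Then (1) with $X=T$ gives $m\,c_\lambda(S')\le(m-1)c_\lambda(S)+U'$. The cost bounds of Corollary 6 and Theorem 7 now follow as before, with $U'$ in place of $U$. ∎

## 4 Single-Swap Exact-k-UFL Local Search

A set $S$ of $k$ facilities is a *local optimum* if $\mathrm{cost}(S-s+i)\ge\mathrm{cost}(S)$ for all $s\in S$ and $i\in F\setminus S$. The nearest-facility map and the reassignment bounds below are due to Gupta and Tangwongsan [GT08]. We arrange the test swaps in one weighted perfect matching, which bounds opening and service costs at once.

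**Theorem 9.** Every local optimum $S$ of an Exact-k-UFL instance satisfies
$$\mathrm{cost}(S)\le2\,\mathrm{cost}_f(O)+5\,\mathrm{cost}_s(O).$$

*Proof.* For $o\in O$, let $\eta(o)$ be a nearest facility in $S$, with $\eta(o)=o$ if $o\in S$. For $s\in\eta(O)$, let $e(s)$ be a member of $\eta^{-1}(s)$ nearest to $s$, with $e(s)=s$ if $s\in O$. Give each pair $(s,e(s))$ weight 1. Match the remaining facilities of $S$ and $O$ arbitrarily, and give these pairs weight 2.

Every facility of $S\cap O$ is paired with itself. So each pair $(s,o)$ either is a legal swap or changes nothing, and $\mathrm{cost}(S-s+o)-\mathrm{cost}(S)\ge0$. We add these inequalities with their weights. The opening costs contribute at most $2\,\mathrm{cost}_f(O)-\mathrm{cost}_f(S)$.

Now fix a client $j$, served by $s\in S$ at distance $S_j$ and by $o\in O$ at distance $O_j$. Only the swap closing $s$ can increase its service cost. We show that $j$ contributes at most $5O_j-S_j$.

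1. **$(s,o)$ is a pair,** of weight $w$. The contribution is at most $w(O_j-S_j)\le2O_j-S_j$.

2. **$(s,o)$ is not a pair, and $\eta(o)\ne s$.** When $s$ is closed, $j$ can use $\eta(o)$, at distance at most $O_j+d(o,s)\le2O_j+S_j$. This swap has weight at most 2, so it contributes at most $4O_j$. The swap opening $o$ changes the service cost by at most $\min\{0,O_j-S_j\}$ and has weight at least 1. The total is at most $5O_j-S_j$.

3. **$(s,o)$ is not a pair, and $\eta(o)=s$.** The swap closing $s$ has weight 1 and opens $e(s)$. It adds at most $d(s,e(s))\le d(s,o)\le S_j+O_j$. Since $o\ne e(s)$, the swap opening $o$ has weight 2 and contributes at most $2(O_j-S_j)$. The total is at most $3O_j-S_j$.

Summing over the clients gives
$$0\le2\,\mathrm{cost}_f(O)-\mathrm{cost}_f(S)+5\,\mathrm{cost}_s(O)-\mathrm{cost}_s(S),$$
which is the claim. ∎

The factor 5 cannot be lowered, even when all opening costs are zero [AGK+04].

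## 5 Conclusion

Single swaps under slowly rising caps give a deterministic (3 + ε)-approximation for metric Exact-k-UFL. The solution has size k after every iteration, so no rounding or repair is needed. The factor 3 enters in Lemma 4. A natural question is whether smaller caps exist for which Lemma 3 still holds.

## References

- **[T]** The source thesis on exact uncapacitated k-facility location and the reconciliation k-Median. Accompanying code: gitlab2.informatik.uni-wuerzburg.de/s362326/bachelor-thesis-benedikt.
- **[AGK+04]** V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* 33(3), 2004.
- **[ANSW20]** S. Ahmadian, A. Norouzi-Fard, O. Svensson, J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *SIAM J. Comput.* 49(4), 2020.
- **[ARS03]** A. Archer, R. Rajagopalan, D. Shmoys. Lagrangian relaxation for the k-median problem: new insights and continuity properties. ESA 2003.
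- **[BCF+26]** R.-D. Buhai et al. A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172.
- **[BGH+26]** J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. k-Clustering via iterative randomized rounding. arXiv:2604.06046.
- **[CGH+22]** V. Cohen-Addad, A. Gupta, L. Hu, H. Oh, D. Saulpic. An improved local search algorithm for k-median. SODA 2022.
- **[CGL+25]** V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A (2+ε)-approximation algorithm for metric k-median. arXiv:2503.10972.
- **[CKY06]** M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric k-median problem. *Inform. Process. Lett.* 97, 2006.
- **[CL12]** M. Charikar, S. Li. A dependent LP-rounding approach for the k-median problem. ICALP 2012.
- **[DGK+05]** N. Devanur, N. Garg, R. Khandekar, V. Pandit, A. Saberi, V. Vazirani. Price of anarchy, locality gap, and a network service provider game. WINE 2005.
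- **[GT08]** A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
- **[JV01]** K. Jain, V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48(2), 2001.
- **[MP03]** R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.* 32(3), 2003.
- **[Ope26]** OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.
- **[SKR+23]** J. Spoerhase, K. Khodamoradi, B. Riegel, B. Ordozgoiti, A. Gionis. A constant-factor approximation algorithm for reconciliation k-median. AISTATS 2023.
- **[SS15]** N. Samei, R. Solis-Oba. Analysis of a local search algorithm for the k-facility location problem. *RAIRO Theor. Inform. Appl.* 49(4), 2015.
- **[You25]** N. Young. An improved approximation algorithm for k-median. arXiv:2511.12230.
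- **[Zha07]** P. Zhang. A new approximation algorithm for the k-facility location problem. *Theoret. Comput. Sci.* 384, 2007.
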